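**各点極限による Fuzzy neural network の近似について**

Claude

*Autonomous unpublished manuscript*

**(Approximation of fuzzy neural networks by using pointwise limits)**

**Abstract**

This note gives a short proof of the theorem of Li, Li and Yasuda that four-layer regular fuzzy neural networks (RFNNs) approximate fuzzy-valued measurable functions in the fuzzy integral norm. The proof needs neither Lusin's theorem nor a universal approximation theorem for real networks. It uses the fuzzy measure only through monotonicity and continuity from above, so the hypothesis of sub-additivity can be dropped.

*Keywords:* Fuzzy measure; Pointwise limit; Approximation; Regular fuzzy neural network

## 1 Introduction

A basic question about a class of neural networks is which functions it can approximate. For real networks, general answers were given by Hornik [4] and by Leshno, Lin, Pinkus and Schocken [6]. Liu [9] treated RFNNs and continuous fuzzy-valued functions. Li, Li and Yasuda [7] passed to measurable fuzzy-valued functions, measuring the error by the fuzzy integral with respect to a finite, sub-additive and continuous fuzzy measure. Cao, Wang and Li [1] obtained a version for the Choquet integral.

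The proof in [7] has four ingredients. Two are substantial theorems: Lusin's theorem for fuzzy measures, which rests on a regularity theorem [8], and uniform approximation by real networks. The other two are a quasi-triangle inequality and the density of simple functions in the fuzzy integral norm. Lusin's theorem is also the usual route to mean approximation of real functions for non-additive measures; see the recent account in [10, Theorem 4.1 and Remark 4.2].

In this note we use none of these four results. Fix a target $\tilde F$, and consider the functions that differ from $\tilde F$ by at least $\epsilon$ on a set of measure at least $\epsilon$. They form a class closed under pointwise limits. If this class contained every network, it would contain every measurable function, including $\tilde F$ itself, which is absurd. No uniform approximation is needed, and no errors have to be added up.

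The individual devices are classical. Producing monomials by smoothing the activation function and differentiating in the weights comes from [6]. Generating Borel functions by repeated pointwise limits goes back to Baire, Lebesgue and Hausdorff (cf. [5, 11.6]). The measure-theoretic step is Fatou's lemma for sets. The contribution here is their combination into a direct proof.

## 2 Preliminaries

Let $\mathcal B$ be the Borel $\sigma$-algebra of $\mathbb R^n$, and fix a nonempty $T\in\mathcal B$. A ***fuzzy measure*** on $\mathcal B\cap T$ is a monotone set function $\mu$ with values in $[0,+\infty]$ and $\mu(\emptyset)=0$. A finite fuzzy measure is ***continuous from above*** if $B_j\downarrow B$ implies $\mu(B_j)\to\mu(B)$. The finite, sub-additive and continuous fuzzy measures of [7] all have this property.

The ***fuzzy integral*** of a Borel function $f\ge 0$ on $T$ is

$$(S)\int_T f\,d\mu\triangleq\bigvee_{\alpha\ge0}\big[\alpha\wedge\mu(\{f\ge\alpha\})\big].$$

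Besides calculus and the arithmetic of fuzzy numbers, we use two textbook results. The second serves only to identify two definitions of measurability (Proposition 3.1).

**Theorem 2.1** ($\pi$–$\lambda$ theorem, cf. [5, 10.1]) *Let $\mathcal D$ be a family of subsets of a set $X$ that contains $X$ and is closed under proper differences and increasing countable unions. If $\mathcal P\subset\mathcal D$ is closed under finite intersections, then $\mathcal D$ contains the $\sigma$-algebra generated by $\mathcal P$.*

**Theorem 2.2** (Souslin, cf. [5, 14.4 and 29.1]) *The range of a real Borel function on a Borel subset of $\mathbb R^n$ is countable or has the cardinality $\mathfrak c$ of the continuum.*

## 3 Approximation in fuzzy mean through pointwise limits

We keep the notation of [7]. The set $\mathcal F_0(\mathbb R)$ of bounded fuzzy numbers consists of the fuzzy sets $\tilde A$ on $\mathbb R$ whose cuts $\tilde A_\alpha$ $(0<\alpha\le1)$ and support $\tilde A_0$ are nonempty compact intervals. With $d_H$ the Hausdorff metric, put

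$$d(\tilde A,\tilde B)\triangleq\bigvee_{\alpha\in[0,1]}d_H(\tilde A_\alpha,\tilde B_\alpha),\qquad |\tilde A|\triangleq\max_{a\in\tilde A_0}|a|.$$

Operations on fuzzy numbers are given by the extension principle. For real $t_k$, the $\alpha$-cut of $\sum_k t_k\tilde A_k$ is $\{\sum_k t_ka_k : a_k\in(\tilde A_k)_\alpha\}$. Matching the points that have the same $a_k$ gives

$$d\Big(\sum_{k=1}^m s_k\tilde A_k,\ \sum_{k=1}^m t_k\tilde A_k\Big)\le\sum_{k=1}^m|s_k-t_k|\,|\tilde A_k|.\tag{3.1}$$

**Definition 3.1** $\mathcal L(T)$ is the set of Borel measurable maps $T\to(\mathcal F_0(\mathbb R),d)$. Its subset $\mathcal S(T)$ of simple functions consists of the maps $\sum_{k=1}^m\chi_{T_k}\tilde A_k$, where $T_1,\dots,T_m$ is a Borel partition of $T$ and $\tilde A_k\in\mathcal F_0(\mathbb R)$.

The property in the next proposition is often taken as the definition of measurability, and it is all that we use about the target function. It would be immediate if $(\mathcal F_0(\mathbb R),d)$ were separable, as stated in [7], but that space is not separable (Remark 3.1). We therefore check that the range is separable, which is a known fact (cf. Frolík [3]).

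**Proposition 3.1** *Every $\tilde F\in\mathcal L(T)$ is the pointwise limit of a sequence in $\mathcal S(T)$.*

**Proof.** Suppose that $\tilde F(T)$ is not separable. Then, for some $\delta>0$, it contains an uncountable set $D$ whose points are at mutual distance at least $\delta$. All subsets of $D$ are closed, so their preimages are distinct Borel sets. Hence $2^{\operatorname{card}D}\le\mathfrak c$, and so $\operatorname{card}D<\mathfrak c$. For an injection $\iota:D\to\mathbb R$, the Borel function $\iota\circ\tilde F$ on $\tilde F^{-1}(D)$ now contradicts Theorem 2.2.

So $\tilde F(T)$ has a dense sequence $(\tilde A_k)$. Let $\tilde\Phi_j(x)$ be the first of $\tilde A_1,\dots,\tilde A_j$ at least distance from $\tilde F(x)$. Then $\tilde\Phi_j\in\mathcal S(T)$ and $\tilde\Phi_j\to\tilde F$ pointwise. □

In particular, for $\tilde F,\tilde G\in\mathcal L(T)$, the function $d(\tilde F,\tilde G)$ is a pointwise limit of real simple functions, hence Borel. The fuzzy integral norm is

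$$\Delta_S(\tilde F,\tilde G)\triangleq(S)\int_T d(\tilde F,\tilde G)\,d\mu .$$

Let $\sigma:\mathbb R\to\mathbb R$ be bounded, continuous and nonconstant. The class $\mathcal H[\sigma]$ of four-layer RFNNs consists of the maps

$$\tilde H(x)=\sum_{k=1}^m\tilde W_k\cdot\Big(\sum_{j=1}^p\tilde V_{kj}\cdot\sigma(\langle\tilde U_j,x\rangle+\tilde\Theta_j)\Big)\qquad(x\in T),$$

where $\tilde W_k,\tilde V_{kj},\tilde\Theta_j\in\mathcal F_0(\mathbb R)$ and $\tilde U_j\in\mathcal F_0(\mathbb R)^n$. In the subclass $\mathcal H_0[\sigma]$, all parameters except the $\tilde W_k$ are real.

Let $\mathcal N$ be the linear span of the real functions $\sigma(\langle w,x\rangle+\theta)$ on $T$, where $w\in\mathbb R^n$ and $\theta\in\mathbb R$. Finitely many members of $\mathcal N$ can be written with a common list of neurons, so

$$\mathcal H_0[\sigma]=\Big\{\sum_{k=1}^m h_k\tilde A_k\ \Big|\ m\ge1,\ h_k\in\mathcal N,\ \tilde A_k\in\mathcal F_0(\mathbb R)\Big\}.\tag{3.2}$$

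By (3.1) these maps are continuous, so they belong to $\mathcal L(T)$.

**Definition 3.2** (cf. [7]) A class of networks is a *pan-approximator for* $\tilde F$ in the sense of $\Delta_S$ if it has members $\tilde H$ with $\Delta_S(\tilde F,\tilde H)$ arbitrarily small. It is a *pan-approximator of* $\mathcal S(T)$ if this holds for each $\tilde F\in\mathcal S(T)$.

**Definition 3.3** A class of maps from $T$ to a metric space is *limit-closed* if it contains the limit of each of its pointwise convergent sequences. We write $\mathcal V$ for the smallest limit-closed class of real functions containing $\mathcal N$, that is, the intersection of all such classes.

**Proposition 3.2** *Let $Y$ be a metric space, $\Psi:\mathbb R^m\to Y$ continuous, and $\mathcal K$ a limit-closed class of maps $T\to Y$. If $\Psi(f_1,\dots,f_m)\in\mathcal K$ for all $f_1,\dots,f_m\in\mathcal N$, then the same holds for all $f_1,\dots,f_m\in\mathcal V$.*

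**Proof.** With the other arguments fixed, the functions $f_k$ for which $\Psi(f_1,\dots,f_m)\in\mathcal K$ form a limit-closed class. If it contains $\mathcal N$, it contains $\mathcal V$. So $\mathcal N$ may be replaced by $\mathcal V$ in one argument after another. □

**Proposition 3.3** *$\chi_E\in\mathcal V$ for every $E\in\mathcal B\cap T$.*

**Proof.** Proposition 3.2, with $\Psi(s,t)=as+bt$ and $\mathcal K=\mathcal V$, shows that $\mathcal V$ is a vector space.

Choose a smooth, compactly supported $\varphi$ such that $g=\sigma*\varphi$ is nonconstant; any sufficiently narrow mollifier will do. The function $g$ is smooth, bounded and nonconstant. It is therefore not a polynomial, and none of its derivatives vanishes identically. For all $w$ and $\theta$, Riemann sums show that the function

$$g(\langle w,x\rangle+\theta)=\lim_{j\to\infty}\frac1j\sum_{i\in\mathbb Z}\varphi(i/j)\,\sigma(\langle w,x\rangle+\theta-i/j)$$

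of $x$ belongs to $\mathcal V$. A partial derivative with respect to a coordinate of $w$ is a pointwise limit of difference quotients. By induction on the order of the multi-index $\beta$,

$$x^\beta g^{(|\beta|)}(\langle w,x\rangle+\theta)\in\mathcal V\qquad\text{for all }\beta,\ w,\ \theta.$$

Taking $w=0$ and $\theta$ with $g^{(|\beta|)}(\theta)\ne0$ gives $x^\beta\in\mathcal V$. Thus $\mathcal V$ contains every polynomial $P$ and, by the exponential series, every $e^P$.

For an open box $Q=\prod_{l=1}^n(c_l-r_l,c_l+r_l)$ we have, at every point $x$,

$$\chi_Q(x)=\lim_{j\to\infty}\exp\Big(-j\sum_{l=1}^n\Big(\frac{x_l-c_l}{r_l}\Big)^{2j}\Big).$$

Indeed, the exponent tends to $0$ on $Q$ and is at most $-j$ off $Q$. So the family $\mathcal D=\{E\subset\mathbb R^n:\chi_{E\cap T}\in\mathcal V\}$ contains all open boxes, as well as $\emptyset$ and $\mathbb R^n$. It is closed under proper differences and increasing countable unions, because $\mathcal V$ is a limit-closed vector space. The open boxes together with $\emptyset$ are closed under finite intersections and generate $\mathcal B$, so Theorem 2.1 gives $\mathcal B\subset\mathcal D$. □

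We now come to the main result. For sub-additive and continuous $\mu$, it is Theorem 3.1 of [7].

**Theorem 3.1** *Let $\mu$ be a finite fuzzy measure on $\mathcal B\cap T$ that is continuous from above. Then, in the sense of $\Delta_S$,*

(1) *$\mathcal H_0[\sigma]$ is a pan-approximator of $\mathcal S(T)$;*

(2) *$\mathcal H_0[\sigma]$, and hence $\mathcal H[\sigma]$, is a pan-approximator for every $\tilde F\in\mathcal L(T)$.*

**Proof.** Since $\mathcal S(T)\subset\mathcal L(T)$, it suffices to prove (2). Fix $\tilde F\in\mathcal L(T)$ and $\epsilon>0$. For $\tilde G:T\to\mathcal F_0(\mathbb R)$ put

$$E(\tilde G)\triangleq\{x\in T: d(\tilde F(x),\tilde G(x))\ge\epsilon\}.$$

Let $\mathcal K$ be the class of all $\tilde G$ such that $d(\tilde F,\tilde G)$ is Borel and $\mu(E(\tilde G))\ge\epsilon$.

The class $\mathcal K$ is limit-closed. To see this, let $\tilde G_j\in\mathcal K$ converge pointwise to $\tilde G$. Then $d(\tilde F,\tilde G)=\lim_j d(\tilde F,\tilde G_j)$ is Borel, and the sets $B_j=\bigcup_{i\ge j}E(\tilde G_i)$ decrease to a subset of $E(\tilde G)$. Hence

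$$\mu(E(\tilde G))\ge\lim_{j\to\infty}\mu(B_j)\ge\epsilon .$$

Suppose that $\mathcal H_0[\sigma]\subset\mathcal K$. By (3.1) and (3.2), Proposition 3.2 applies to each map $\Psi(t_1,\dots,t_m)=\sum_k t_k\tilde A_k$. Together with Proposition 3.3 it gives $\mathcal S(T)\subset\mathcal K$. Then $\tilde F\in\mathcal K$ by Proposition 3.1. This is impossible, since $E(\tilde F)=\emptyset$.

So some $\tilde H\in\mathcal H_0[\sigma]$ lies outside $\mathcal K$. As $d(\tilde F,\tilde H)$ is Borel, this means that $\mu(E(\tilde H))<\epsilon$. In the supremum defining $\Delta_S(\tilde F,\tilde H)$, the terms with $\alpha\le\epsilon$ are at most $\epsilon$, and the others are at most $\mu(E(\tilde H))$. Therefore $\Delta_S(\tilde F,\tilde H)\le\epsilon$. □

**Remark 3.1** Measurability of fuzzy-valued functions is not defined explicitly in [7]. We have taken it with respect to $d$, the metric used there. The weaker requirement that each cut be measurable in $x$ (cf. [2]) would make (2) false, even for $\mathcal H[\sigma]$ and Lebesgue measure on $T=(0,1)$.

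To see this, let $\tilde F(x)_\alpha=[0,1]$ for $\alpha\le x$ and $\tilde F(x)_\alpha=\{0\}$ for $\alpha>x$. The endpoints of each cut are Borel in $x$. However, $d(\tilde F(x),\tilde F(y))=1$ whenever $x\ne y$, which also shows that $(\mathcal F_0(\mathbb R),d)$ is not separable.

Every $\tilde H\in\mathcal H[\sigma]$ is $d$-continuous. This is because the cuts of $\tilde H(x)$ are the images of subsets of a fixed compact parameter set under one real function, jointly continuous in $x$ and the parameters. Distinct points $x,y$ of the set $\{d(\tilde F,\tilde H)<1/3\}$ satisfy $d(\tilde H(x),\tilde H(y))>1/3$. That set is therefore discrete, hence countable, and $\Delta_S(\tilde F,\tilde H)\ge1/3$.

## References

[1] S. Cao, Y. Wang, J. Li, Approximation of fuzzy neural networks based on Choquet integral, *Journal of Intelligent and Fuzzy Systems* 31 (2016) 691–698.

[2] P. Diamond, P. Kloeden, *Metric Spaces of Fuzzy Sets*, World Scientific, 1994.

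[3] Z. Frolík, A measurable map with analytic domain and metrizable range is quotient, *Bull. Amer. Math. Soc.* 76 (1970) 1112–1117.

[4] K. Hornik, Approximation capabilities of multilayer feedforward networks, *Neural Networks* 4 (1991) 251–257.

[5] A. S. Kechris, *Classical Descriptive Set Theory*, Springer, New York, 1995.

[6] M. Leshno, V. Ya. Lin, A. Pinkus, S. Schocken, Multilayer feedforward networks with a nonpolynomial activation function can approximate any function, *Neural Networks* 6 (1993) 861–867.

[7] Jun Li, Jianzeng Li, M. Yasuda, Approximation of fuzzy neural networks by using Lusin's theorem, *RIMS Kôkyûroku* 1561 (2007) 86–92.

[8] J. Li, M. Yasuda, Lusin's theorem on fuzzy measure spaces, *Fuzzy Sets and Systems* 146 (2004) 121–133.

[9] P. Liu, Universal approximations of continuous fuzzy-valued functions by multi-layer regular fuzzy neural networks, *Fuzzy Sets and Systems* 119 (2001) 313–320.

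[10] T. Ngo Vo Ke, C. Le Quoc, D. T. Truong, K. Ho, Continuous function approximation and quasicontinuity in monotone measure spaces, arXiv:2611.23277 (2026).
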